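# The Price of Low-Dimensional Surrogates for Multiclass Classification with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

With a reject option, $n$-class classification has a consistent convex surrogate with only $\log_2 n$ outputs instead of $n$. We ask whether few outputs give a small model, and show that in the worst case they force an exponentially large one. Take any convex surrogate with $d$ outputs and any fixed set of at most $a^{cn/d}$ features, where $a\ge\mathrm{poly}(n)$ is the input dimension and $c>0$ is an absolute constant. Then there is a noiseless, linearly separable problem on which no model has lower surrogate risk than constant models do. The one vs all hinge loss solves the same problem with the $a$ raw features. A corresponding bound holds for the norm in kernel methods. The exponent $n/d$ is optimal for $d\ge n^{\varepsilon}$, and is attained by the binary encoded predictions surrogate with a sparse code. For fixed $n$ we also find two exact thresholds. Polynomially many features can represent all one vs all separable problems if and only if $d\ge\log_2 n$, and all linear argmax classifiers if and only if $d\ge n-1$.

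## 1. Introduction

A classifier that is unsure of the label can often decline to answer at a cost below that of a mistake (Chow, 1970; Bartlett & Wegkamp, 2008). With classes $[n]$ and reject action $n+1$, this is modelled by the abstain$(\alpha)$ loss
$$
\ell^\alpha(y,t)=\begin{cases}0&\text{if }t=y,\\ \alpha&\text{if }t=n+1,\\ 1&\text{otherwise,}\end{cases}\qquad \alpha\in(0,1).
$$

Ramaswamy, Tewari and Agarwal (2015) showed that for $\alpha=\frac12$ this loss has a consistent convex surrogate with $\lceil\log_2 n\rceil$ outputs, the binary encoded predictions (BEP) surrogate. Ordinary classification needs $n-1$ outputs (Ramaswamy & Agarwal, 2016). Later work gave lower bounds on the number of outputs (Finocchiaro et al., 2020; 2021) and traded outputs against consistency (Zhang & Scott, 2023; Nueve et al., 2024).

The purpose of reducing the number of outputs is efficiency, since there are fewer functions to learn. But consistency refers to minimization over all functions, and does not say how complicated those functions must be. Ramaswamy et al. found BEP to be fast and competitive with a Gaussian kernel, and also reported in passing that it does badly with linear functions. This leaves open whether a better code, a better surrogate or a moderately larger feature space could keep the saving.

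We show that in the worst case none of them can. For inputs in $\{\pm1\}^a$, every convex surrogate with $d$ outputs needs
$$
a^{\Omega(n/d)}
$$
features to learn linearly separable problems. With fewer features, there is such a problem on which constant functions minimize the surrogate risk, and a regularized, calibrated method abstains everywhere. We assume no smoothness, symmetry or polyhedrality of the surrogate, and nothing about the form of the features or the predictor. Thus a model of size polynomial in $a$ needs $\Omega(n)$ outputs. We match the bound with a sparse version of BEP, which is therefore essentially optimal among all convex surrogates.

The closest earlier result is due to Daniely, Sabato and Shalev-Shwartz (2012). They show that an output code of length $d$ with randomly assigned codewords has large error when the base class has VC dimension below roughly $n/d$. Their result holds for every balanced distribution, while ours is for a worst-case one. In return, ours puts $n/d$ in the exponent and covers every convex surrogate. The gap between consistency and success within a restricted function class was studied by Long and Servedio (2013) and by Zhang and Agarwal (2020).

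For binary problems, limits of fixed feature maps are known from the study of sign-rank (Ben-David et al., 2002; Forster, 2002; Razborov & Sherstov, 2010; Bun et al., 2019). These techniques apply when the predictor reads the signs of the outputs, so that each output solves a binary problem. A general surrogate comes with no such binary problem. We use a topological argument to arrange the classes against the given surrogate, together with a reduction that replaces an entire feature space by low-degree polynomials.

### 1.1. Overview

Section 2 fixes notation. Section 3 gives the lower bounds, for finite feature spaces and for kernels. Section 4 gives the matching upper bound, and Section 5 the two exact thresholds. Section 6 concludes. Proofs of the theorems are in the appendix.

## 2. Preliminaries

The instance space is $\mathcal X=\{\pm1\}^a$, and $\Delta_n$ is the probability simplex. A *convex surrogate with $d$ outputs* is a family of convex functions $\psi_y:\mathbb R^d\to[0,\infty)$, $y\in[n]$. A *predictor* is any map $\mathrm{pred}:\mathbb R^d\to[n+1]$. For a distribution $D$ on $\mathcal X\times[n]$, a model $f:\mathcal X\to\mathbb R^d$ and $p\in\Delta_n$, put
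$$
\mathrm{er}^\psi_D[f]=\mathbf E_D\,\psi_Y(f(X)),\qquad H(p)=\inf_{u\in\mathbb R^d}\sum_y p_y\psi_y(u).
$$
If $p$ is the label marginal of $D$, then $H(p)$ is the best surrogate risk available without looking at the input. The abstain risk $\mathrm{er}_D^{\ell^\alpha}$ is defined in the same way, and a star denotes the infimum of a risk over all functions.

The pair $(\psi,\mathrm{pred})$ is *calibrated* for $\ell^\alpha$ if for every $p$ there is an $\epsilon>0$ such that
$$
\sum_y p_y\psi_y(u)\le H(p)+\epsilon\quad\Longrightarrow\quad \mathrm{pred}(u)\in\operatorname{argmin}_t\sum_y p_y\ell^\alpha(y,t).
$$
This is the pointwise form of consistency.

A *feature space* is a linear space $\mathcal F$ of real functions on $\mathcal X$ that contains the constants. Its dimension is the number of features. The available models are the elements of $\mathcal F^d$, so they have $d\cdot\dim\mathcal F$ parameters. We write them as $f=b+V\phi$, where $b\in\mathbb R^d$ is a bias and $\phi$ is a vector of features.

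For a weight matrix $W\in\{-1,0,1\}^{n\times a}$ define
$$
\begin{aligned}
\mathcal X^{\rm OVA}_y(W)&=\{x:(Wx)_y>0>(Wx)_j\text{ for all }j\ne y\},\\
\mathcal X^{\max}_y(W)&=\{x:(Wx)_y>(Wx)_j\text{ for all }j\ne y\}.
\end{aligned}
$$
We call $D$ *separable* if $X\in\mathcal X^{\rm OVA}_Y(W)$ almost surely for some such $W$.

Separable problems are easy with $n$ outputs. Their Bayes risk is zero, and their margin is at least inverse polynomial in $a$ because the scores are integers. The linear model $f(x)=Wx$ has zero one vs all hinge loss and zero Crammer–Singer loss (Crammer & Singer, 2001).

## 3. Lower Bounds for Arbitrary Convex Surrogates

Throughout this section,
$$
k=\left\lfloor\frac{n-1}{2d+2}\right\rfloor\ge2,\qquad a\ge(3n)^{12}. \tag{1}
$$
We have not optimized the numerical constants. Our main result is the following theorem, proved in Appendices A and B.

**Theorem 1.** *Let $\psi$ be a convex surrogate with $d$ outputs, and let $\mathcal F$ be a feature space with $\dim\mathcal F\le a^{k/24}$. There is a separable distribution $D$, with label marginal $p$, such that*
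$$
\max_y p_y\le\frac2{k+1}\qquad\text{and}\qquad \inf_{f\in\mathcal F^d}\mathrm{er}^\psi_D[f]=H(p).
$$

This determines what the usual learning rule does when it has unlimited data.

**Corollary 2.** *For this $D$ and any $\lambda>0$, every minimizer of*
$$
\mathrm{er}^\psi_D[b+V\phi]+\tfrac\lambda2\|V\|^2 \tag{2}
$$
*is a constant model. With any predictor, its abstain risk is at least $\min(\alpha,1-\frac2{k+1})$. If $(\psi,\mathrm{pred})$ is calibrated and $\frac2{k+1}<1-\alpha$, then it abstains on every input.*

*Proof.* The first term of (2) is at least $H(p)$, and constant models approach this value with no penalty. So a minimizer has $V=0$ and $\sum_yp_y\psi_y(b)=H(p)$. Any fixed class is wrong with probability at least $1-\frac2{k+1}$. If this exceeds $\alpha$, rejection is the only optimal action for $p$, and calibration gives $\mathrm{pred}(b)=n+1$. ∎

**Remark.** For $d=\lceil\log_2n\rceil$ and $a=(3n)^{12}$, Theorem 1 requires $2^{\Omega(n)}$ features. Already for $n-1\ge96(d+1)$ it requires more than $a^2$ features, which exceeds the total parameter count $n(a+1)$ of linear one vs all. The theorem does not involve $\alpha$, so it also applies to ordinary multiclass classification.

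The proof places the classes on a circle in the space of score vectors $Wx$. For a suitable $W$, the class-conditional means of all functions in $\mathcal F$ behave like trigonometric polynomials of degree below $k$ on this circle. We choose the positions and probabilities of the classes so that the gradients of the surrogate at the best constant have no Fourier component of frequency at most $k$. This imposes about $2dk$ equations on $n$ classes. A Borsuk–Ulam type theorem provides a solution.

For kernels the number of features is unrestricted, and the norm takes its place. Here $\|V\|$ is the Hilbert–Schmidt norm.

**Theorem 3.** *Let $\psi$ be a convex surrogate with $d$ outputs, and put $M=\max_{y}\max_{\|u\|\le1}\psi_y(u)$. Let $\phi$ map $\mathcal X$ into the unit ball of a Hilbert space. There is a separable distribution $D$, with label marginal $p$, such that $\max_yp_y\le\frac1{k+1}$ and, for all $b$ and $V$,*
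$$
\mathrm{er}^\psi_D[b+V\phi]\ge H(p)-M\|V\|\,a^{-k/24}.
$$

**Remark.** On any sample, a minimizer of the empirical version of (2) satisfies $\|V\|^2\le2M/\lambda$, by comparison with the zero model. Normalize $M=1$ and suppose that $\lambda\ge m^{-C}$ for sample size $m$. Then improving on $H(p)$ by a fixed amount takes $a^{\Omega(k/C)}$ samples, for every kernel bounded by one.

## 4. Upper Bounds for the BEP Surrogate with Sparse Codes

Sets $S_1,\dots,S_d\subseteq[n]$ form a *separating system* if, for any two classes, some set contains exactly one of them. Let $\kappa(n,d)$ be the least possible value of $\max_j|S_j|$. It is finite exactly when $d\ge\log_2n$. Separating systems with sets of bounded size were studied by Katona (1966).

Take a system attaining $\kappa(n,d)$. Set $B_j(y)=1$ if $y\in S_j$, and $B_j(y)=-1$ otherwise. We use the BEP surrogate of Ramaswamy et al. (2015) with this code:
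$$
\psi^{B}_y(u)=\Big(1+\max_jB_j(y)u_j\Big)_+ .
$$
The predictor $\mathrm{pred}^B(u)$ returns the class $y$ with $\max_jB_j(y)u_j<-\frac12$ if there is one, and abstains otherwise. The next theorem is proved in Appendix C.

**Theorem 4.** *Let $\log_2n\le d\le n$ and $\kappa=\kappa(n,d)$.*

1. *The pair $(\psi^B,\mathrm{pred}^B)$ is calibrated for $\ell^{1/2}$, and its excess abstain risk is at most its excess surrogate risk.*
2. *There is a feature space $\mathcal F$ with $\dim\mathcal F\le(a+1)^\kappa$ such that $\mathcal F^d$ contains a model of zero $\psi^B$-risk for every separable distribution.*
3. *We have $\kappa=O(\frac nd\log n)$. If $\varepsilon\in(0,1]$, $d\ge n^\varepsilon$ and $n\ge n_0(\varepsilon)$, then $\kappa=O(\frac n{\varepsilon d})$.*

**Remark.** Under (1) and for $d\ge n^\varepsilon$, Theorems 1 and 4 show that the best convex surrogate with $d$ outputs needs $a^{\Theta(n/d)}$ features. Below this order the regularized minimizer can ignore the input entirely. Above it, zero risk is attained.

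## 5. Exact Thresholds at $\log_2(n)$ and $n-1$ Outputs

We now fix $n$, let $a$ grow, and ask exactly how many outputs allow polynomially many features.

Say that $\mathcal F^d$ *represents* sets $\mathcal X_1,\dots,\mathcal X_n$ if some $f\in\mathcal F^d$ maps them to sets with pairwise disjoint convex hulls. Representation is necessary in two situations.

- It is necessary for zero error with any predictor whose class regions are convex. This includes the three predictors of Ramaswamy et al., nearest-codeword decoding and the argmax of a linear output layer. The codewords or the output layer may be learned.
- It is necessary for a calibrated convex surrogate to approach its Bayes risk over $\mathcal F^d$ under the uniform distribution on the labelled points. Indeed, for small $\epsilon$ the convex sets $\{\psi_y\le\inf\psi_y+\epsilon\}$ lie in the disjoint sets $\mathrm{pred}^{-1}(y)$, and a nearly optimal model maps each $\mathcal X_y$ into the corresponding set.

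Let $N^{\rm OVA}(n,d,a)$ be the least dimension of a feature space $\mathcal F$ such that $\mathcal F^d$ represents $(\mathcal X^{\rm OVA}_y(W))_y$ for every $W$. Define $N^{\max}(n,d,a)$ likewise. For $d\ge n-1$ both are at most $a+1$, using the outputs $(Wx)_y-(Wx)_n$. The remaining cases are covered by the following theorem, proved in Appendix D.

**Theorem 5.** *Let $1\le d\le n-2$. There is a $c_n>0$ such that the following hold for all sufficiently large $a$.*

1. *If $d\ge\log_2n$, then $a^{\kappa(n,d)/24}<N^{\rm OVA}(n,d,a)\le(a+1)^{\kappa(n,d)}$.*
2. *If $d<\log_2n$, then $N^{\rm OVA}(n,d,a)\ge a^{c_n\log a}$.*
3. *In both cases, $N^{\max}(n,d,a)\ge a^{c_n\log a}$.*

**Remark.** The $\lceil\log_2n\rceil$ outputs of BEP are thus exactly the minimum for representing separable problems with polynomially many features. For general linear classifiers the minimum is $n-1$, with or without a reject option. For three classes and one output, part 3 is essentially the sign-rank bound of Bun et al. (2019) for an intersection of two majorities.

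## 6. Conclusion

For convex surrogates over fixed features, dividing the number of outputs by a factor $s$ costs $a^{\Omega(s)}$ features, even on noiseless linear problems. Sparse BEP codes show that this rate is right. The number of outputs alone is therefore not a measure of the efficiency of a consistent surrogate.

The bounds are worst-case: the hard distribution depends on the surrogate and the features. They do not rule out savings on particular data, and they do not cover learned features. When $d=n^{o(1)}$ and $a$ is polynomial in $n$, a factor of at most $O(\log n)$ remains between the exponents of Theorems 1 and 4.

# Appendix

## A. Reduction from Arbitrary Features to Polynomials

In this appendix $n,k\ge2$ are any integers with $a\ge(3\max(n,k))^{12}$. Put
$$
\Lambda=a^{1/24},\qquad\delta=\Lambda^{-4},\qquad\gamma=\frac1{10\Lambda}.
$$
Then $n,k\le\Lambda^2/3$, $\Lambda^2\ge6$, $\delta\le1/(9n^2)$ and $\gamma\le1/20$. A plain $\mathbf E$ denotes the uniform average over $\mathcal X$. Given $W$ and $z\in[-1,1]^n$, the set of inputs whose scores point roughly in direction $z$ is
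$$
\mathcal X(z)=\{x:\|Wx-tz\|_\infty\le t\delta\text{ for some }t>0\}.
$$

**Proposition 6.** *Let $\mathcal F$ be a feature space of dimension $N\le a^{k/24}$. There exist $W\in\{-1,0,1\}^{n\times a}$, probability measures $\mu_z$ on $\mathcal X(z)$ for $z\in[-1,1]^n$, and a function $R:[-1,1]^n\to[1,2]$, such that for every $f\in\mathcal F$ the function*
$$
z\mapsto R(z)\,\mathbf E_{\mu_z}f
$$
*is a polynomial of degree less than $k$.*

We need two lemmas. The first is a form of the leverage-reducing reweighting of Cohen et al. (2015). It plays the role of the normalization of Forster (2002).

**Lemma 7.** *There is an $\omega:\mathcal X\to[0,1]$ with $\mathbf E\omega\ge\frac12$ such that $\max_x(\omega f)^2\le2N\,\mathbf E(\omega f)^2$ for all $f\in\mathcal F$.*

*Proof.* Fix $\epsilon>0$. For $\omega\in[0,1]^{\mathcal X}$, give $\mathcal F$ the Euclidean norm $\|f\|_\omega^2=\mathbf E[(\omega^2+\epsilon)f^2]$, and define
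$$
L_\omega(x)=\omega(x)^2\max_{\|f\|_\omega\le1}f(x)^2 .
$$
The maximum equals $\sum_if_i(x)^2$ for an orthonormal basis $(f_i)$, so $\mathbf EL_\omega\le N$. Also $L_\omega$ is continuous in $\omega$.

The set of $\omega$ with $L_\omega\le2N$ everywhere is compact and contains $0$. Choose a member that maximizes $\mathbf E\omega$. Increasing $\omega(x)$ does not increase $L_\omega$ at any other point, so $\omega(x)<1$ forces $L_\omega(x)=2N$. By Markov's inequality this happens on at most half of $\mathcal X$. Hence $\mathbf E\omega\ge\frac12$. A limit point of these weights as $\epsilon\to0$ has both properties. ∎

The second lemma uses symmetrization (Minsky & Papert, 1969) with a random sign mask, in the spirit of Sherstov (2011). Fix disjoint blocks $I_1,\dots,I_n\subseteq[a]$ of size $l=\lfloor a/n\rfloor$. For $w\in\{\pm1\}^a$, let row $y$ of $W$ equal $w$ on $I_y$ and zero elsewhere.

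For $\rho\in[-1,1]^n$, let $\nu_\rho$ be the product measure on $\mathcal X$ under which $x_i$ has mean $\rho_yw_i$ for $i\in I_y$, and mean zero outside the blocks. For a scalar or vector function $h$ on $\mathcal X$, the mean $\mathbf E_{\nu_\rho}h$ is a polynomial in $\rho$. Let $Q_h$ be its part of degree less than $k$. The map $h\mapsto Q_h$ is linear, and $Q_h(0)=\mathbf Eh$.

**Lemma 8.** *Let $\Phi$ map $\mathcal X$ into a Hilbert space, with $\mathbf E\|\Phi\|^2\le3$. There is a $w$ such that for all $z\in[-1,1]^n$, $j\in[k]$ and $\rho=j\delta z/2$,*
$$
\|\mathbf E_{\nu_\rho}\Phi-Q_\Phi(\rho)\|\le2\gamma^k,\qquad\|Q_\Phi(\rho)-\mathbf E\Phi\|\le2\gamma,\qquad\nu_\rho(\mathcal X\setminus\mathcal X(z))\le\gamma^k .
$$

*Proof.* Expand $\Phi(x)=\sum_S\hat\Phi(S)\prod_{i\in S}x_i$. Then $\mathbf E_{\nu_\rho}\Phi=\sum_ec_e\rho^e$ with
$$
c_e=\sum_S\hat\Phi(S)\prod_{i\in S}w_i ,
$$
where the sum is over $S\subseteq\bigcup_yI_y$ having $|S\cap I_y|=e_y$ for all $y$. By Parseval's identity, the average of $\sum_e\|c_e\|^2$ over $w$ is at most $3$. Fix a $w$ for which this sum is at most $3$.

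By Cauchy–Schwarz, the homogeneous part of degree $i$ has norm at most $\sqrt3\,(\sum_{|e|=i}\rho^{2e})^{1/2}\le\sqrt3\,\|\rho\|_2^i$. Moreover
$$
\|\rho\|_2\le\frac{k\sqrt n\,\delta}2\le\frac1{6\sqrt3\,\Lambda}\le\gamma .
$$
Summing over $i\ge k$, and over $1\le i<k$, gives the first two bounds, because $\sqrt3/(1-\gamma)\le2$.

Under $\nu_\rho$, the score $(Wx)_y/l$ is an average of $l$ independent signs with mean $\rho_y$. If all $n$ averages are within $\delta^2/2$ of their means, then $x\in\mathcal X(z)$ with $t=lj\delta/2$. We have $l\ge2\Lambda^{22}$, so Hoeffding's inequality bounds the failure probability by $2ne^{-l\delta^4/8}\le2ne^{-\Lambda^6/4}$. This is at most $\gamma^k$, since
$$
\ln(2n)+k\ln(10\Lambda)\le\Lambda^2/3+\Lambda^4/3\le\Lambda^6/4 .\qquad∎
$$

*Proof of Proposition 6.* Take $\omega$ from Lemma 7. Let $\chi$ be a column vector listing an orthonormal basis of $\omega\mathcal F$ under the uniform measure. Then $\mathbf E\|\chi\|^2\le N$, and $\|\chi(x)\|^2\le2N$ for all $x$. So Lemma 8 applies to
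$$
\Phi=\Big(\omega,\ \frac{\chi}{\sqrt N},\ \frac{\chi\chi^\top}{\sqrt2\,N}\Big),
$$
with the Frobenius norm on the last component. This fixes $W$. For every $g\in\omega\mathcal F$ with $\mathbf Eg^2=1$, and every $\rho$ as in Lemma 8, we get
$$
|g|\le\sqrt{2N},\qquad|\mathbf E_{\nu_\rho}g-Q_g(\rho)|\le2\sqrt N\gamma^k,\qquad|\mathbf E_{\nu_\rho}g^2-Q_{g^2}(\rho)|\le3N\gamma^k. \tag{3}
$$

The numbers $\beta_j=\binom kj/(2^k-1)$, $j\in[k]$, sum to one. Define
$$
\bar\nu_z=\sum_{j=1}^k\beta_j\,\nu_{j\delta z/2},\qquad(Tf)(z)=\sum_{j=1}^k\beta_j\,Q_{\omega f}(j\delta z/2).
$$
The map $T$ is linear, and each $Tf$ is a polynomial of degree less than $k$.

**Step 1: no normalized $g\in\omega\mathcal F$ is negligible on $\mathcal X(z)$.** The polynomial $s\mapsto Q_{g^2}(s\delta z/2)$ has degree less than $k$ and equals $1$ at $s=0$. Its $k$-th finite difference vanishes, so
$$
1\le\sum_{j=1}^k\binom kj\,|Q_{g^2}(j\delta z/2)|\le2^k\big(\mathbf E_{\bar\nu_z}g^2+3N\gamma^k\big).
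$$
The complement of $\mathcal X(z)$ contributes at most $2N\gamma^k$ to the expectation. Therefore
$$
\int_{\mathcal X(z)}g^2\,d\bar\nu_z\ge2^{-k}-5N\gamma^k. \tag{4}
$$
Since $N\le\Lambda^k$ and $k\ge2$,
$$
10N\gamma^k\le10^{1-k}<2^{-k}. \tag{5}
$$
Taking $g$ proportional to $\omega$ in (4) shows that $\omega$ is positive at some point of $\mathcal X(z)$.

**Step 2: if $f\in\mathcal F$ is positive on $\mathcal X(z)$, then $(Tf)(z)>0$.** By Step 1, $g=\omega f$ is nonzero. Rescale $f$ so that $\mathbf Eg^2=1$. On $\mathcal X(z)$ we have $\sqrt{2N}\,g\ge g^2$, and elsewhere $\sqrt{2N}\,g\ge-2N$. By (3), (4) and (5),
$$
\sqrt{2N}\,(Tf)(z)\ge\sqrt{2N}\,\mathbf E_{\bar\nu_z}g-3N\gamma^k\ge2^{-k}-10N\gamma^k>0 .
$$

**Step 3: construction of $R$ and $\mu_z$.** By Lemma 8, $(T1)(z)$ is within $2\gamma\le\frac1{10}$ of $\mathbf E\omega\ge\frac12$. Hence $R=T1/\min_z(T1)(z)$ takes values in $[1,2]$.

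The functional $f\mapsto(Tf)(z)/(T1)(z)$ lies in the convex hull of the evaluations at points of $\mathcal X(z)$. If it did not, strict separation would give $f\in\mathcal F$ and $c\in\mathbb R$ with $f>c$ on $\mathcal X(z)$ and $(Tf)(z)<c\,(T1)(z)$. This contradicts Step 2 for $f-c$. Let $\mu_z$ be the weights of a convex combination equal to this functional. Then $R(z)\mathbf E_{\mu_z}f$ is a fixed multiple of $(Tf)(z)$. ∎

## B. Proof of the Lower Bounds for Arbitrary Convex Surrogates

The *chessboard complex* $\mathcal C_{n,r}$ is the space of nonnegative $n\times r$ matrices whose entries sum to one and which have at most one nonzero entry in each row and column. We use two published results. Their combination goes back to the proof of the colored Tverberg theorem by Živaljević and Vrećica (1992).

- (Björner et al., 1994.) If $r\ge2n-1$, then $\mathcal C_{n,r}$ is $(n-2)$-connected.
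- (Dold, 1983.) Let a nontrivial finite group act freely on finite cell complexes $A$ and $A'$. If $A$ is $s$-connected and $\dim A'\le s$, there is no continuous equivariant map $A\to A'$.

Assume (1), and fix a prime $r$ with $2n<r<4n$.

**Lemma 9.** *For every convex surrogate with $d$ outputs, there are $q\in\Delta_n$, vectors $g_1,\dots,g_n\in\mathbb R^d$ and distinct angles $\theta_1,\dots,\theta_n\in\{2\pi c/r:0\le c<r\}$ such that*
$$
\sum_yq_yg_ye^{\mathrm ij\theta_y}=0\quad(|j|\le k),\qquad\sum_yq_ye^{\mathrm ij\theta_y}=0\quad(1\le|j|\le k), \tag{6}
$$
$$
\sum_yq_y\big(\psi_y(u_y)-\langle g_y,u_y\rangle\big)\ge H(q)\quad\text{for all }u_1,\dots,u_n\in\mathbb R^d. \tag{7}
$$
*Moreover $\max_yq_y\le\frac1{k+1}$ and $\sum_yq_y\|g_y\|\le M$, with $M$ as in Theorem 3.*

*Proof.* **Step 1: a smoothed surrogate.** Let $\psi^\epsilon_y$ be $\epsilon\|u\|^2$ plus the convolution of $\psi_y$ with a smooth symmetric probability density supported in the ball of radius $\epsilon$. It is smooth and strongly convex. It satisfies $\psi_y^\epsilon\ge\psi_y$ by Jensen's inequality, and converges to $\psi_y$ locally uniformly as $\epsilon\to0$.

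For $A\in\mathcal C_{n,r}$, let $q(A)$ be its vector of row sums, and let $u(A)$ minimize $\sum_yq_y(A)\psi_y^\epsilon$. By strong convexity, $u(A)$ is unique and continuous in $A$. With $\zeta=e^{2\pi\mathrm i/r}$, define
$$
\Xi_j(A)=\sum_{y=1}^n\sum_{c=0}^{r-1}A_{yc}\,\zeta^{jc}\,\big(\nabla\psi^\epsilon_y(u(A)),\,1\big)\in\mathbb C^{d+1},\qquad j\in[k].
$$

The group $\mathbb Z_r$ acts freely on $\mathcal C_{n,r}$ by cyclic shifts of the columns. A shift by one leaves $q(A)$ and $u(A)$ unchanged, so it multiplies $\Xi_j$ by $\zeta^j$. Since $r$ is prime and $k<r$, the resulting action on the unit sphere of $\mathbb C^{(d+1)k}$ is free. This sphere has dimension $2(d+1)k-1\le n-2$. If $\Xi=(\Xi_1,\dots,\Xi_k)$ had no zero, then $\Xi/\|\Xi\|$ would contradict the two results above. So $\Xi(A)=0$ for some $A$.

Put $q^\epsilon=q(A)$ and $s_y^\epsilon=q_y^\epsilon\nabla\psi^\epsilon_y(u(A))$. Let $\theta_y=2\pi c/r$, where $c$ is the column of the nonzero entry in row $y$. Zero rows receive distinct unused columns. Then (6) holds with $q_y^\epsilon$ and $s_y^\epsilon$ in place of $q_y$ and $q_yg_y$. The case $j=0$ is the optimality condition for $u(A)$, and negative $j$ follow by conjugation.

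The function $q^\epsilon_y\psi^\epsilon_y-\langle s_y^\epsilon,\cdot\rangle$ is minimized at $u(A)$, and $\sum_ys_y^\epsilon=0$. So for all $u_1,\dots,u_n$,
$$
\sum_y\big(q_y^\epsilon\psi_y^\epsilon(u_y)-\langle s_y^\epsilon,u_y\rangle\big)\ge\sum_yq_y^\epsilon\psi_y^\epsilon(u(A))\ge H(q^\epsilon)\ge0. \tag{8}
$$

**Step 2: passing to the limit.** Taking $u_y$ to be a unit vector in the direction of $s_y^\epsilon$ gives $\sum_y\|s_y^\epsilon\|\le M+o(1)$. So along some sequence $\epsilon\to0$ the angles are constant, $q^\epsilon\to q$ and $s_y^\epsilon\to s_y$, with $\sum_y\|s_y\|\le M$.

For each $c\in(0,1)$ we eventually have $q^\epsilon\ge cq$ coordinatewise, and then $H(q^\epsilon)\ge cH(q)$. Thus (8) yields
$$
\sum_y\big(q_y\psi_y(u_y)-\langle s_y,u_y\rangle\big)\ge H(q)\quad\text{for all }u_1,\dots,u_n .
$$
This forces $s_y=0$ whenever $q_y=0$. Set $g_y=s_y/q_y$ if $q_y>0$, and $g_y=0$ otherwise. This proves (6), (7) and the bound by $M$.

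**Step 3: the weights are small.** Expanding the square and using (6) gives
$$
q_y(k+1)^2\le\sum_{y'}q_{y'}\Big|\sum_{j=0}^ke^{\mathrm ij(\theta_{y'}-\theta_y)}\Big|^2=k+1 .\qquad∎
$$

Given these angles, define a curve $z(\theta)\in[-1,1]^n$ by
$$
z_j(\theta)=\frac{\cos(\theta-\theta_j)-1}2+\frac1{8n^2},\qquad j\in[n],
$$
and write $z^y=z(\theta_y)$. For $j\ne y$ we have $\frac12(1-\cos(\theta_y-\theta_j))\ge\sin^2(\pi/r)\ge4/r^2\ge1/(4n^2)$. So coordinate $y$ of $z^y$ equals $1/(8n^2)$, and all other coordinates are at most $-1/(8n^2)$. Since $\delta<1/(8n^2)$, for every $W$ we have
$$
\mathcal X(z^y)\subseteq\mathcal X_y^{\rm OVA}(W). \tag{9}
$$

If $P:\mathbb R^n\to\mathbb R^d$ is a polynomial map of degree less than $k$, then $P(z(\theta))$ is a trigonometric polynomial of degree less than $k$. Hence (6) gives
$$
\sum_yq_y\langle g_y,P(z^y)\rangle=0. \tag{10}
$$

*Proof of Theorem 1.* Take $W$, $\mu_z$ and $R$ from Proposition 6, and let $Z=\sum_yq_yR(z^y)\ge1$. Define $D$ by
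$$
p_y=q_yR(z^y)/Z,\qquad X\mid Y=y\ \sim\ \mu_{z^y}.
$$
By (9), $D$ is separable. Also $p_y\le2q_y\le2/(k+1)$.

For $f\in\mathcal F^d$, apply (10) to $P(z)=R(z)\mathbf E_{\mu_z}f$. This gives
$$
\mathbf E_D\langle g_Y,f(X)\rangle=0\qquad\text{for all }f\in\mathcal F^d. \tag{11}
$$

From now on, sum only over classes with $q_y>0$. Let $c_y=\inf_u(\psi_y(u)-\langle g_y,u\rangle)$. By (7), these numbers are finite and $\sum_yq_yc_y\ge H(q)$. By (11), every $f\in\mathcal F^d$ satisfies
$$
\mathrm{er}^\psi_D[f]=\mathbf E_D\big[\psi_Y(f(X))-\langle g_Y,f(X)\rangle\big]\ge\sum_yp_yc_y. \tag{12}
$$

It remains to show that constants approach this bound. Choose $u^{(i)}$ with $\sum_yq_y\psi_y(u^{(i)})\to H(q)$. Since $\sum_yq_yg_y=0$,
$$
\sum_yq_y\big(\psi_y(u^{(i)})-\langle g_y,u^{(i)}\rangle-c_y\big)\le\sum_yq_y\psi_y(u^{(i)})-H(q)\longrightarrow0 .
$$
Each bracket on the left is nonnegative, so each tends to zero. By the equality in (12), the risks of the constant models $u^{(i)}$ tend to $\sum_yp_yc_y$. Hence the infimum over $\mathcal F^d$ and the infimum $H(p)$ over constants coincide. ∎

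*Proof of Theorem 3.* Apply Lemma 8 to $\Phi=\phi$, with $j=1$. Let $p=q$. Given $Y=y$, draw $X$ from $\nu_{\delta z^y/2}$ conditioned on $\mathcal X(z^y)$. This distribution is separable by (9).

Conditioning moves the mean of $\phi$ by at most $2\gamma^k$. So $\bar\phi_y=\mathbf E_D[\phi(X)\mid Y=y]$ is within $4\gamma^k\le a^{-k/24}$ of $Q_\phi(\delta z^y/2)$. Jensen's inequality and (7) give
$$
\mathrm{er}^\psi_D[b+V\phi]\ge\sum_yq_y\psi_y(b+V\bar\phi_y)\ge H(q)+\sum_yq_y\langle g_y,b+V\bar\phi_y\rangle .
$$
By (10), the last sum vanishes when each $\bar\phi_y$ is replaced by $Q_\phi(\delta z^y/2)$. The replacement changes it by at most $\|V\|a^{-k/24}\sum_yq_y\|g_y\|\le M\|V\|a^{-k/24}$. ∎

## C. Proof of the Upper Bounds for Sparse Codes

*Proof of Theorem 4.* **Part 1.** Theorem 2 of Ramaswamy et al. (2015), with threshold $\frac12$, states that when all $2^d$ codewords are classes,
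$$
\mathrm{er}^{\ell^{1/2}}_D[\mathrm{pred}^B\circ f]-\mathrm{er}_D^{\ell^{1/2},*}\le\mathrm{er}_D^{\psi^B}[f]-\mathrm{er}_D^{\psi^B,*}
$$
for all $D$ and $f$. Our code is injective, so we may treat the unused codewords as classes of probability zero. This changes neither optimal risk. Abstaining instead of predicting such a class only lowers the left side. Calibration follows by taking $X$ to be constant.

**Part 2.** Let $\mathcal F$ consist of the polynomials in $x$ of degree at most $\kappa$, so $\dim\mathcal F\le(a+1)^\kappa$. Given $W$, put
$$
f_j(x)=\prod_{i\in S_j}\big(-(Wx)_i\big).
$$
On $\mathcal X_y^{\rm OVA}(W)$ this is a nonzero integer, and it is negative exactly when $y\in S_j$. Thus $B_j(y)f_j(x)\le-1$ for all $j$, and $\psi^B_y(f(x))=0$.

**Part 3.** Let $s$ be a positive integer and $v=\lfloor d/s\rfloor$, and suppose $v^s\ge n$. The diagonal subgroup of $\mathbb Z_v^s$ has $v^{s-1}\ge\lceil n/v\rceil$ cosets. Give the classes distinct words from the union of $\lceil n/v\rceil$ of them. Each coset uses each symbol once in each position. So the $sv\le d$ sets of the form "position $i$ holds symbol $c$" separate the classes and have size at most $\lceil n/v\rceil$. Hence $\kappa=O(sn/d)$.

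If $d\ge n^\varepsilon$ and $n$ is large, take $s=\lceil2/\varepsilon\rceil$. In general, take $s=\lceil\log_2n\rceil$ if $d\ge2\lceil\log_2n\rceil$, and use $\kappa\le n$ otherwise. ∎

## D. Proof of the Exact Thresholds

A term of a polynomial is *dominant* at a point if its absolute value there exceeds the sum of the absolute values of all other terms. This is the notion of lopsidedness in Purbhoo (2008). Put $\Gamma=3^{n+1}$.

**Lemma 10.** *Given at most $n^2$ nonzero polynomials on $\mathbb R^n$ of degree less than $k$, there is a point $t$ at which each has a dominant term, and which satisfies $t_1\le1$, $t_i\ge\Gamma t_{i+1}$ for $i<n$, and $t_n\ge\Gamma^{-2kn^4}$.*

*Proof.* For $v\in\mathbb Z^n$ put $t_i=\Gamma^{-v_i}$. For each polynomial, let $e(v)$ be the exponent vector of its largest term in absolute value at this point, with ties broken by a fixed order.

Along a lattice line in direction $i$, the entry $e_i(v)$ is monotone. Terms with the same $i$-th exponent keep their ratio along the line, so $e(v)$ changes only when $e_i(v)$ does. It therefore changes at most $k-1$ times.

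Let $L=2kn^3$, and consider the box $(i-1)L<v_i\le iL$, $i\in[n]$. Call $v$ bad if, for one of the polynomials, $e(v)$ differs from its value at a lattice neighbour of $v$. The fraction of bad points in the box is at most $n^2\cdot n\cdot2(k-1)/L<1$. Choose a point of the box that is not bad. The corresponding $t$ satisfies the stated inequalities.

Fix one polynomial, and let $e'$ be an exponent with $\|e'-e(v)\|_\infty=s\ge1$. A step to a suitable neighbour multiplies the ratio of term $e'$ to term $e(v)$ by $\Gamma^s$. After the step this ratio is still at most one in absolute value, so at $t$ it is at most $\Gamma^{-s}$. There are at most $(2s+1)^n\le3^{ns}$ such exponents. The absolute ratios therefore sum to at most $\sum_{s\ge1}3^{-s}<1$. ∎

*Proof of Theorem 5.* The upper bound in part 1 follows from the models in Appendix C, which send different classes into different open orthants.

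For the lower bounds, let $k\ge2$ satisfy
$$
a\ge(3\max(n,k))^{12}\qquad\text{and}\qquad\Gamma^{-2kn^4}>2\delta=2a^{-1/6}. \tag{13}
$$
For large $a$, this holds for all $2\le k\le c\,n^{-5}\log a$, with $c>0$ an absolute constant. Suppose $\dim\mathcal F\le a^{k/24}$, and take $W$, $\mu_z$ and $R$ from Proposition 6. Suppose that $f\in\mathcal F^d$ represents the sets $\mathcal X_y$, which are either the $\mathcal X_y^{\rm OVA}(W)$ or the $\mathcal X_y^{\max}(W)$.

For $y<y'$, strict separation of the convex hulls gives $h_{yy'}\in\operatorname{span}(1,f_1,\dots,f_d)$ that is positive on $\mathcal X_y$ and negative on $\mathcal X_{y'}$. The polynomial
$$
P_{yy'}(z)=R(z)\,\mathbf E_{\mu_z}h_{yy'}
$$
is positive when $\mathcal X(z)\subseteq\mathcal X_y$, and negative when $\mathcal X(z)\subseteq\mathcal X_{y'}$. Let $\sigma^y\in\{\pm1\}^n$ have its only $+1$ in position $y$. Then $P_{yy'}(\sigma^y)>0$, so $P_{yy'}$ is nonzero. The polynomials $R$ and $P_{yy'}$ have degree less than $k$, and lie in a space of dimension at most $d+1$.

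Apply Lemma 10 to them, and write $e(P)$ for the dominant exponent of $P$ at $t$. For $\sigma\in\{\pm1\}^n$, write $\sigma t$ for the coordinatewise product. The sign of $P(\sigma t)$ is the sign of its dominant coefficient times $\sigma^{e(P)}$. Since $R$ is positive, all entries of $e(R)$ are even.

Polynomials with distinct dominant exponents are linearly independent, because the square matrix of their terms at these exponents, evaluated at $t$, is strictly diagonally dominant. So at most $d+1$ dominant exponents occur, and one of them is $e(R)$. Consequently
$$
\text{at most $d$ distinct vectors $e(P_{yy'})$ have an odd entry.} \tag{14}
$$

**Case 1: $\mathcal X_y=\mathcal X_y^{\rm OVA}(W)$.** Since $t_n>\delta$, we have $\mathcal X(\sigma^yt)\subseteq\mathcal X_y$. So $P_{yy'}$ has opposite signs at $\sigma^yt$ and $\sigma^{y'}t$. Hence exactly one of the entries $y$ and $y'$ of $e(P_{yy'})$ is odd.

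The sets of odd positions of these exponents thus form a separating system. By (14) it has at most $d$ sets, and each has size less than $k$. So $\kappa(n,d)<k$.

If $\log_2n\le d\le n-2$, then $2\le\kappa(n,d)\le n$, since $d$ singletons would leave two classes unseparated. Taking $k=\kappa(n,d)$ gives a contradiction and proves part 1. If $d<\log_2n$, no separating system exists, so every $k$ satisfying (13) gives a contradiction. This proves part 2.

**Case 2: $\mathcal X_y=\mathcal X_y^{\max}(W)$.** The largest coordinate of $\sigma t$ is at the first position where $\sigma$ is $+1$, or at position $n$ if there is none. It exceeds the other coordinates by at least $t_n>2\delta$. So $\mathcal X(\sigma t)$ lies in the corresponding class.

Fix $y<n$. The value $P_{yn}(\sigma t)$ is positive whenever the first $+1$ of $\sigma$ is at position $y$, regardless of the later signs. So the entries of $e(P_{yn})$ after position $y$ are even. Also $P_{yn}(\sigma^yt)>0>P_{yn}(-t)$, so entry $y$ is odd.

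Thus $y$ is the last odd position of $e(P_{yn})$, and these $n-1$ exponents are distinct. By (14), $d\ge n-1$. This contradicts $d\le n-2$ for every $k$ satisfying (13), and proves part 3. ∎
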